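\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{Rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Covariance estimation for least squares with dependent errors:\\ a limit law for every design is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tapered estimator of the covariance matrix of the least squares estimator in a linear model with dependent errors. Caron proved its consistency for stationary errors satisfying Hannan's projective condition, with a moment-dependent bandwidth which is always $o(\sqrt n)$. We show that a single hypothesis on the errors suffices: the normalized least squares estimator has \emph{some} limit law for every design satisfying Hannan's conditions. No stationarity, moment or mixing assumption is added, and every bandwidth $h_n\to\infty$ with $h_n=o(n)$ is allowed. The limit law is then necessarily a Gaussian mixture, and the estimator converges in probability to its random covariance matrix. When this matrix is invertible, the corrected tests have asymptotically exact level. For stationary ergodic errors, the hypothesis forces a finite variance and a continuous spectral density, and the convergence holds in $\mathbb L^1$. The remaining conditions on the bandwidth and the kernel cannot be removed.
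\end{abstract}

\section{Introduction}

Least squares is routinely applied to data recorded over time, for which the errors of the linear model
\[
Y=X\beta+\epsilon
\]
are seldom independent. Inference on $\beta$ then needs two results: a limit theorem for the least squares estimator $\hat\beta$, and a consistent estimator of its covariance matrix. They are usually proved separately, and the second often under stronger hypotheses, because it concerns a quadratic form in the errors.

Hannan \cite{hannan} obtained the limit theorem for a wide class of designs, and for stationary errors satisfying a projective condition. In that framework, Caron \cite[Theorem 3.1]{caron}, building on Caron and Dede \cite{carondede}, proved that a tapered estimator $C_n$ of the covariance matrix is consistent in $\mathbb L^1$, provided that the bandwidth $h_n\to\infty$ satisfies
\begin{equation}\label{old}
h_n\,\E\Big(\epsilon_0^2\Big(1\wedge \frac{h_n}{n}\epsilon_0^2\Big)\Big)\longrightarrow0 .
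\end{equation}
This condition forces $h_n=o(\sqrt n)$, even for bounded errors. The estimator is implemented in \cite{slm}.

Kernel estimators of this type have been studied under many other assumptions since Newey and West \cite{nw}. Andrews \cite{andrews} uses fourth order cumulants, and Jansson \cite{jansson} treats linear processes. De Jong and Davidson \cite{djd} work with near-epoch dependent variables, with the aim of matching the best known conditions for the central limit theorem. Much of this literature also allows forms of heteroskedasticity which we do not consider. For spectral densities, Liu and Wu \cite{liuwu} reach all bandwidths $o(n)$ under a summable physical dependence measure, which is more restrictive than Hannan's condition. Each of these results is tied to a particular description of the dependence.

In this paper we prove that the limit theorem itself implies the consistency of $C_n$. We assume only that the normalized $\hat\beta$ converges in distribution, to an unspecified limit, for every design in Hannan's class. This replaces the projective condition by the weakest hypothesis under which there is a limit law for all these designs, and it replaces \eqref{old} by $h_n=o(n)$. Any proof of Hannan's conclusion for a class of errors thus gives the consistency of $C_n$ for that class. The closest result in spirit that we know is due to Radulovi\'c \cite{radulovic}, who deduces the validity of the block bootstrap for the mean from the central limit theorem, for stationary strongly mixing sequences. In the other direction, M\"uller \cite{muller} shows that an invariance principle for the partial sums does not ensure the consistency of long-run variance estimators. It is therefore essential that our hypothesis bears on all designs.

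The proof feeds random designs into the hypothesis. A kernel estimator is the conditional variance of a sum with correlated Gaussian multipliers, as in the dependent wild bootstrap of Shao \cite{shao}. Recovering the concentration of a squared norm from the law of random projections is the idea behind the converse, by D\"umbgen and Del Conte-Zerial \cite{dumbgen}, of a theorem of Diaconis and Freedman \cite{df}. Gaussian mixtures appear for the same reason as in Schoenberg's theorem \cite{schoenberg}. We combine these ideas with a splicing argument, which shows that the limit law depends on the design only through its autocorrelations.

Section 2 recalls Hannan's theorem and states our hypothesis. Section 3 contains the results on the covariance matrix. Section 4 applies them to tests and to several classes of errors. The proofs are in Section 5.

\section{Hannan's theorem}

\subsection{Notations and definitions}

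The errors $(\epsilon_t)_{t\ge1}$ are real random variables. A design $X$ is a sequence of vectors $x_t=(x_{t,1},\dots,x_{t,p})^\top$, and we also write $X$ for the $n\times p$ matrix whose rows are its first $n$ terms. Designs are deterministic unless otherwise stated. A random design independent of the errors is handled by conditioning on it. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\Rightarrow$ for convergence in distribution.

Let $d_j(n)=(\sum_{t\le n}x_{t,j}^2)^{1/2}$ and $D(n)=\mathrm{diag}(d_1(n),\dots,d_p(n))$. For $k\ge0$, put
\[
\hat R_n(k)=D(n)^{-1}\sum_{t=1}^{n-k}x_tx_{t+k}^\top\,D(n)^{-1},\qquad \hat R_n(-k)=\hat R_n(k)^\top,\qquad S_n(X)=D(n)^{-1}\sum_{t=1}^nx_t\epsilon_t .
\]
Then $D(n)(\hat\beta-\beta)=\hat R_n(0)^{-1}S_n(X)$. We label Hannan's conditions as in \cite{caron}.

\begin{defi}
A design is \emph{admissible}, with correlations $R=(R(k))_{k\in\Z}$, if
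\begin{align}
&d_j(n)\to\infty\quad\text{for all }j,\tag{C2}\label{C2}\\
&\max_{t\le n}|x_{t,j}|/d_j(n)\to0\quad\text{for all }j,\tag{C3}\label{C3}\\
&\hat R_n(k)\to R(k)\quad\text{for all }k,\tag{C4}\label{C4}\\
&R(0)\text{ is positive definite}.\tag{C5}\label{C5}
\end{align}
Its spectral measure $F_X$ is the matrix measure on the circle such that $R(k)=\int e^{\ii k\lambda}F_X(d\lambda)$.
\end{defi}

For stationary square integrable errors we put $\gamma(k)=\E(\epsilon_t\epsilon_{t+k})$. The spectral density $f$, when it exists, is normalized by $\gamma(k)=\int_{-\pi}^\pi e^{\ii k\lambda}f(\lambda)\,d\lambda$. If $f$ is continuous, we set
\begin{equation}\label{defC}
C=2\pi\,R(0)^{-1}\Big(\int f\,dF_X\Big)R(0)^{-1}.
\end{equation}

\subsection{Hannan's Central Limit Theorem}

\begin{theo}[Hannan \cite{hannan}; see {\cite[Section 2]{caron}}]\label{hannan}
Let $\epsilon_t=\epsilon_0\circ\mathbb T^t$ be centered and square integrable, where $\mathbb T$ is invertible and measure preserving. Let $\mathcal F_t=\mathbb T^{-t}\mathcal F_0$ be a nondecreasing filtration such that $\mathcal F_{-\infty}$ is trivial and $\epsilon_0$ is $\mathcal F_\infty$-measurable. Suppose that
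\begin{equation}
\sum_{t\in\Z}\big\|\E(\epsilon_t|\mathcal F_0)-\E(\epsilon_t|\mathcal F_{-1})\big\|_{\mathbb L^2}<\infty.\tag{C1}\label{C1}
\end{equation}
Then $\sum_k|\gamma(k)|<\infty$, and $D(n)(\hat\beta-\beta)\Rightarrow\mathcal N(0,C)$ for every admissible design.
\end{theo}

From this statement we retain only the existence of a limit:
\begin{equation}
\text{for every $p$ and every admissible design, $D(n)(\hat\beta-\beta)$ converges in distribution.}\tag{L}\label{L}
\end{equation}
This is a property of the errors alone. It is equivalent to the convergence in distribution of $S_n(X)$ for every admissible $X$. Nothing is assumed about the form of the limit or the way it depends on $X$.

\section{Estimation of the covariance matrix}

Let $\hat\epsilon=Y-X\hat\beta$ and $\hat\gamma_k^*=n^{-1}\sum_{t=1}^{n-|k|}\hat\epsilon_t\hat\epsilon_{t+|k|}$. The estimator of \cite{caron} is
\[
C_n=D(n)(X^\top X)^{-1}X^\top\,\widehat\Gamma^*_{n}\,X(X^\top X)^{-1}D(n),\qquad
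\widehat\Gamma^*_{n}=\Big[K\Big(\frac{t-s}{h_n}\Big)\hat\gamma^*_{t-s}\Big]_{1\le s,t\le n}.
\]
We assume that the kernel satisfies
\begin{equation}
K(x)=\int_\R e^{\ii ux}\kappa(u)\,du\quad\text{with $\kappa$ real, even and integrable,}\qquad K(0)=1.\tag{K}\label{K}
\end{equation}
In \cite{caron}, $K$ is also required to be nonnegative and compactly supported. The bandwidth $h_n\in(0,\infty]$ satisfies
\begin{equation}
h_n\to\infty,\quad\text{and either $h_n/n\to0$ or $F_X$ has no atom.}\tag{H}\label{H}
\end{equation}
The value $h_n=\infty$ means that there is no tapering. Our main result is the following.

\begin{theo}\label{main}
Let $(\epsilon_t)_{t\ge1}$ be any sequence of random variables satisfying \eqref{L}, and let $X$ be admissible. There is a random nonnegative definite matrix $\Sigma$, depending on $X$ only through $R$, with the following properties.
\begin{enumerate}
\item[(i)] Under \eqref{K} and \eqref{H}, $C_n\to\Sigma$ in probability.
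\item[(ii)] $\big(D(n)(\hat\beta-\beta),\Sigma\big)\Rightarrow(\Sigma^{1/2}G,\Sigma)$, where $G\sim\mathcal N(0,I_p)$ is independent of $\Sigma$.
\end{enumerate}
\end{theo}

Conversely, (ii) for all admissible designs implies \eqref{L}. For stationary ergodic errors, the second order structure used in Hannan's theorem turns out to be a consequence of \eqref{L}.

\begin{theo}\label{ergodic}
Let $(\epsilon_t)$ be strictly stationary and ergodic, and assume \eqref{L}. Then the errors are centered and square integrable, and they have a continuous spectral density $f$. For every admissible design, $\Sigma$ is the matrix $C$ of \eqref{defC}, and under \eqref{K} and \eqref{H},
\begin{equation}\label{L1}
\E\|C_n-C\|\longrightarrow0 .
\end{equation}
If $h_n\to\infty$ and $h_n/n\to0$, the estimator $f_n^*(\lambda)=\frac1{2\pi}\sum_{|k|<n}K(k/h_n)\hat\gamma_k^*e^{\ii k\lambda}$ also satisfies
\begin{equation}\label{spec}
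\sup_\lambda\E|f_n^*(\lambda)-f(\lambda)|\longrightarrow0 .
\end{equation}
\end{theo}

The errors of Theorem \ref{hannan} satisfy \eqref{L}. They are ergodic, since they are $\mathcal F_\infty$-measurable and $\mathcal F_{-\infty}$ is trivial. Conditioning on the design, we obtain Caron's theorem without \eqref{old}.

\begin{Cor}
Let the errors be as in Theorem \ref{hannan}, and let $X$ be a random design, independent of them and almost surely admissible. Under \eqref{K}, if $h_n\to\infty$ and $h_n/n\to0$, then $\E\big(\|C_n-C\|\,\big|\,X\big)\to0$ almost surely.
\end{Cor}

The bandwidth may depend on the data, as it does in the plug-in rules of \cite{andrews,djd}.

\begin{Cor}\label{random}
Assume \eqref{L} and \eqref{K}, with $\kappa$ continuous and $\int_0^\infty\sup_{|v|\ge u}|\kappa(v)|\,du<\infty$. Let $h_n\to\infty$ with $h_n/n\to0$, and let $\hat h_n$ be positive random variables such that $\log(\hat h_n/h_n)$ is bounded in probability. Then, for every admissible design, the estimator computed with $\hat h_n$ converges in probability to $\Sigma$.
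\end{Cor}

This covers the triangular, trapezoidal, Parzen and quadratic spectral kernels. The next proposition shows that, among continuous kernels with compact support, \eqref{K} and \eqref{H} are exactly what is needed for the mean of a Gaussian process.

\begin{Prop}\label{sharp}
Let $p=1$ and $x_t=1$. Let $K$ be even, continuous and compactly supported, with $K(0)=1$, and let $(h_n)$ be any positive sequence. Suppose that $C_n\to C$ in probability for every centered stationary Gaussian error process with a continuous spectral density. Then $h_n\to\infty$, $h_n/n\to0$, and the Fourier transform of $K$ is integrable.
\end{Prop}

\begin{Rem}
The proof of Theorem \ref{main} treats one contrast at a time. It gives $v^\top C_nv\to v^\top\Sigma v$ for every $h_n\to\infty$ as soon as the scalar measure $v^\top R(0)^{-1}F_XR(0)^{-1}v$ has no atom. An example is the slope in a model with an intercept and a stationary ergodic regressor having a spectral density. That smoothing can be dispensed with for stationary regressors was discovered by Robinson \cite{robinson}.
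\end{Rem}

\begin{Rem}
A limit law for the design at hand is not enough. Let $\epsilon_t=(1+\theta(-1)^t/2)^{1/2}\eta_t$, where the $\eta_t$ are i.i.d.\ standard normal and $\theta$ is an independent symmetric sign. This is a stationary ergodic white noise. If $x_t$ is the indicator of even $t$, the law of $d_1(n)(\hat\beta-\beta)$ is the equal mixture of $\mathcal N(0,1/2)$ and $\mathcal N(0,3/2)$. On the other hand $C_n\to1$, because the products $\epsilon_s\epsilon_t$, $s<t$, are centered and orthogonal. The studentized estimator is therefore not asymptotically normal.
\end{Rem}

\section{Tests and examples}

\subsection{Tests}

Assume \eqref{L}, \eqref{K} and \eqref{H}. By Theorem \ref{main}, $(D(n)(\hat\beta-\beta),C_n)\Rightarrow(\Sigma^{1/2}G,\Sigma)$. If $\Sigma$ is almost surely invertible, then $C_n$ is positive definite with probability tending to one, and the continuous mapping theorem gives
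\[
C_n^{-1/2}D(n)(\hat\beta-\beta)\Rightarrow\mathcal N(0,I_p).
\]
More generally, let $J$ be a set of $p_0$ indices such that the submatrix $\Sigma_{JJ}$ is almost surely invertible. Under $H_0:\beta_J=0$,
\[
(D(n)\hat\beta)_J^\top\,\big((C_n)_{JJ}\big)^{-1}(D(n)\hat\beta)_J\Rightarrow\chi^2_{p_0}.
\]
When $J=\{j\}$, the condition on $\Sigma_{JJ}$ says that the limit law of $d_j(n)(\hat\beta_j-\beta_j)$ has no atom at $0$. In that case $d_j(n)\hat\beta_j/\sqrt{(C_n)_{jj}}\Rightarrow\mathcal N(0,1)$ under $H_0$. Thus the corrected Student and Fisher tests of \cite{caron} have asymptotically exact level, even when $\hat\beta$ is not asymptotically Gaussian.

\subsection{Examples}

\begin{Prop}\label{examples}
A centered, square integrable, strictly stationary sequence is ergodic and satisfies \eqref{L} in each of the following cases.
\begin{enumerate}
\item[(a)] $\epsilon_t=\sum_{j\in\Z}a_j\eta_{t-j}$, where the $\eta_j$ are i.i.d., centered and square integrable, $\sum a_j^2<\infty$, and the spectral density is continuous.
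\item[(b)] The sequence is associated or negatively associated, and $\sum_k|\gamma(k)|<\infty$.
\item[(c)] Its maximal correlation ($\varrho$-mixing) coefficients satisfy $\sum_k\varrho(2^k)<\infty$.
\end{enumerate}
\end{Prop}

In these cases \eqref{L1} and \eqref{spec} hold with two moments, for every $h_n\to\infty$ with $h_n=o(n)$. Every even, nonnegative, continuous $f$ occurs in (a). This class therefore contains processes with non-summable covariances, to which Theorem \ref{hannan} does not apply for any filtration.

Theorem \ref{main} also applies outside the stationary ergodic setting. Condition \eqref{L} is preserved if all the errors are multiplied by one independent random variable $A$, which need not have any moment, and $\Sigma$ is then multiplied by $A^2$. By Lindeberg's theorem, \eqref{L} also holds for independent centered errors with uniformly integrable squares and converging variances.

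\section{Proofs}

\subsection{Theorem \ref{main}}

Condition \eqref{L} is assumed throughout this subsection. For a finitely supported real sequence $w$, write $\langle w,\epsilon\rangle=\sum_tw_t\epsilon_t$. The first lemma takes the place of a variance bound.

\begin{Lem}\label{small}
If the sequences $w^{(i)}$ are finitely supported and $\|w^{(i)}\|\to0$, then $\langle w^{(i)},\epsilon\rangle\to0$ in probability.
\end{Lem}

\begin{proof}
Suppose that $\Prob(|\langle w^{(i)},\epsilon\rangle|>2\delta)>2\delta$ for some $\delta>0$ and infinitely many $i$. For fixed $m$, the sum $\sum_{t\le m}w^{(i)}_t\epsilon_t$ tends to $0$ almost surely. We can thus choose inductively integers $0=m_0<m_1<\cdots$, with $m_i-m_{i-1}$ nondecreasing, and sequences $v^{(i)}$ supported in $(m_{i-1},m_i]$, such that
\[
\|v^{(i)}\|\le4^{-i},\qquad\Prob(|\langle v^{(i)},\epsilon\rangle|>\delta)>\delta .
\]
Put $x_t=(m_i-m_{i-1})^{-1/2}$ for $m_{i-1}<t\le m_i$, and $y=x+\sum_i2^iv^{(i)}$. The sequence $x$ is nonincreasing and $\|y-x\|\le1$. So both $x$ and $y$ are bounded and have square summable first differences, and their norms up to time $m_i$ are $\sqrt i+O(1)$. The identity $2x_tx_{t+k}=x_t^2+x_{t+k}^2-(x_{t+k}-x_t)^2$ shows that both are admissible, with all correlations equal to $1$.

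By \eqref{L}, $\sum_{t\le m_i}(y_t-x_t)\epsilon_t=O_\Prob(\sqrt i)$. Taking differences in $i$ gives $2^i\langle v^{(i)},\epsilon\rangle=O_\Prob(\sqrt i)$, a contradiction.
\end{proof}

\subsubsection*{Splicing designs}

For an $n\times p$ matrix $Z=(z_{t,j})$ and $m\le n$, define $d_j^Z(m)$, $D^Z(m)$, $\hat R^Z_m(k)$ and $S_m(Z)$ as for a design, and put $S(Z)=S_n(Z)$. All entries of $\hat R^Z_m(k)$ lie in $[-1,1]$. Below, $R$ and $R'$ are sequences of square matrices with $R(0)$ and $R'(0)$ positive definite, and $R\oplus R'$ is the corresponding block diagonal sequence.

\begin{defi}
Let $q\ge2$ be an integer. The matrix $Z$ is an \emph{$(R,q)$-block} if there is an integer $N$ with $q\le N\le n$ such that, for all $j$, all $m\in[N,n]$ and all $0\le k\le q$,
\[
0<d_j^Z(N)\le\frac{d_j^Z(n)}q,\qquad\max_{t\le m}|z_{t,j}|\le\frac{d_j^Z(m)}q,\qquad\|\hat R^Z_m(k)-R(k)\|\le\frac1q .
\]
\end{defi}

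If $X$ is admissible with correlations $R$ and $q$ is given, the first $n$ rows of $X$ form an $(R,q)$-block for all large $n$: take $N$ large and fixed.

\begin{Lem}\label{splice}
To every $R$ for which $(R,q)$-blocks exist for all $q$, one can attach a probability law $\mu_R$ with the following properties. Let $Z_i$ be an $(R,q_i)$-block with $n_i$ rows, where $q_i\to\infty$.
\begin{enumerate}
\item[(a)] $S(Z_i)\Rightarrow\mu_R$.
\item[(b)] If $Z_i'$ is an $(R',q_i')$-block with $q_i'\ge2n_i$, then $(S(Z_i),S(Z_i'))\Rightarrow\mu_{R\oplus R'}$.
\end{enumerate}
\end{Lem}

\begin{proof}
Call $(Z_i)$ \emph{sparse} if $q_{i+1}\ge2n_i$ for all $i$. For a sparse sequence we first construct an admissible design $\tilde X$, with correlations $R$, such that
\begin{equation}\label{close}
S_{n_i}(\tilde X)-S(Z_i)\longrightarrow0\quad\text{in probability.}
\end{equation}
Let $z^{(i)}_t$ be the rows of $Z_i$, written as column vectors. Let $N_i$ be the integer attached to $Z_i$, so that $N_i\ge2n_{i-1}$, and let $D_i=D^{Z_i}$. Quantities attached to $\tilde X$ carry a tilde. Put $\tilde x_t=z_t^{(1)}$ for $t\le n_1$. For $i\ge2$, put $A_i=\tilde D(n_{i-1})D_i(N_i)^{-1}$ and
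\[
\tilde x_t=0\quad(n_{i-1}<t\le N_i),\qquad\tilde x_t=A_iz^{(i)}_t\quad(N_i<t\le n_i).
\]
For $N_i\le m\le n_i$, the choice of the diagonal matrix $A_i$ gives
\[
\tilde D(m)^2=\tilde D(n_{i-1})^2+A_i^2\big(D_i(m)^2-D_i(N_i)^2\big)=A_i^2D_i(m)^2 .
\]
In particular $\tilde d_j(n_i)\ge q_i\tilde d_j(n_{i-1})$, which proves \eqref{C2}. Also $|\tilde x_{m,j}|/\tilde d_j(m)\le1/q_i$ for $n_{i-1}<m\le n_i$. Since $\tilde d_j$ is nondecreasing and unbounded, this proves \eqref{C3}.

To check \eqref{C4}, fix $k\ge0$ and take $i$ so large that $k\le q_{i-1}$. The run of zeros before $N_i$ then has length at least $k$. For $N_i\le m\le n_i$, let $\Theta_m=D_i(N_i)D_i(m)^{-1}$. The diagonal entries of $\Theta_m$ lie in $(0,1]$, and they are at most $1/q_i$ when $m=n_i$. We have
\begin{equation}\label{recursion}
\tilde R_m(k)=\hat R_m^{Z_i}(k)+\Theta_m\big(\tilde R_{n_{i-1}}(k)-\hat R^{Z_i}_{N_i}(k)\big)\Theta_m+E_m ,
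\end{equation}
where $\tilde R_m=\hat R^{\tilde X}_m$. The matrix $E_m$ accounts for the products $z^{(i)}_tz^{(i)\top}_{t+k}$ with $t\le N_i<t+k\le m$. There are at most $k$ of them, so the entries of $E_m$ are bounded by $k/q_i^2$.

Taking $m=n_i$ in \eqref{recursion} shows that $\tilde R_{n_i}(k)\to R(k)$. The difference inside the parentheses in \eqref{recursion} therefore tends to $0$, and $\tilde R_m(k)\to R(k)$ uniformly over $m\in[N_i,n_i]$. For $n_{i-1}<m<N_i$ we have $\tilde R_m(k)=\tilde R_{n_{i-1}}(k)$. Hence $\tilde X$ is admissible with correlations $R$. Finally,
\[
S_{n_i}(\tilde X)-S(Z_i)=\Theta_{n_i}\big(S_{n_{i-1}}(\tilde X)-S_{N_i}(Z_i)\big).
\]
Each coordinate of this vector is of the form $\langle w,\epsilon\rangle$ with $\|w\|\le2/q_i$, so \eqref{close} follows from Lemma \ref{small}.

(a) By \eqref{L} and \eqref{close}, $S(Z_i)$ converges in distribution for every sparse sequence. Two sparse sequences have subsequences which can be interlaced into a single sparse sequence, so the limit is always the same law $\mu_R$. Every sequence with $q_i\to\infty$ has a sparse subsequence, and (a) follows by the subsequence principle. In particular, $S_n(X)\Rightarrow\mu_R$ for every admissible $X$ with correlations $R$.

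(b) Let $n_i'$ and $N_i'$ be the integers attached to $Z_i'$. By the subsequence principle we may assume that $q_{i+1}\ge2n_i'$. Both sequences are then sparse. Let $\tilde X$ and $\tilde X'$ be the designs built from them. Apart from finitely many indices, they are supported on the intervals $(N_i,n_i]$ and $(N_i',n_i']$ respectively, and $N_i'\ge2n_i$, $N_{i+1}\ge2n_i'$. So, for each $k\in\Z$, only finitely many products $\tilde x_t\tilde x'^\top_{t+k}$ are nonzero. The design $(\tilde X,\tilde X')$ formed by all the columns is therefore admissible, with correlations $R\oplus R'$. Since $\tilde X$ vanishes on $(n_i,n_i']$,
\[
\big(S_{n_i}(\tilde X),S_{n_i'}(\tilde X')\big)=S_{n_i'}\big((\tilde X,\tilde X')\big)\Rightarrow\mu_{R\oplus R'} .
\]
We conclude by applying \eqref{close} to both sequences.
\end{proof}

\subsubsection*{Random designs}

Let $\phi_R$ be the characteristic function of $\mu_R$. An \emph{$R$-array} is a sequence of random $n\times p$ matrices $Z^n$, independent of the errors, such that for every $q$ the probability that $Z^n$ is an $(R,q)$-block tends to $1$. We set $S(Z^n)=0$ if a column vanishes. An admissible design with correlations $R$ is an $R$-array.

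Let $(Z^n)$ be an $R$-array and $(Z'^n)$ an $R'$-array, jointly independent of the errors. Then $S(Z^n)\Rightarrow\mu_R$, and for all $u,u'$,
\begin{equation}\label{two}
\lim_{n\to\infty}\limsup_{n'\to\infty}\Big|\E\exp\big(\ii u^\top S(Z^n)+\ii u'^\top S(Z'^{n'})\big)-\phi_{R\oplus R'}(u,u')\Big|=0 .
\end{equation}
Indeed, let $\omega(q)$ be the supremum of this modulus over all deterministic pairs made of an $(R,q)$-block, with any number $n$ of rows, and an $(R',2n)$-block. By Lemma \ref{splice}(b), $\omega(q)\to0$. Conditioning on the arrays bounds the modulus in \eqref{two} by
\[
\omega(q)+2\Prob\big(Z^n\text{ is not an $(R,q)$-block}\big)+2\Prob\big(Z'^{n'}\text{ is not an $(R',2n)$-block}\big).
\]
Let $n'$, $n$ and $q$ tend to infinity, in this order. The convergence $S(Z^n)\Rightarrow\mu_R$ follows in the same way from Lemma \ref{splice}(a).

By a \emph{covariance sequence} we mean the autocovariance function of a real stationary process, scalar or vector valued. We call covariance sequences $(r_n)$ a \emph{diffuse approximation} of $R$ if
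\begin{equation}\label{diffuse}
r_n(k)\to R(k)\ \text{ for every }k,\qquad\frac1n\sum_{|k|<n}\|r_n(k)\|^2\to0 .
\end{equation}
Every covariance sequence $R$ has one, namely $r_n(k)=(1-|k|/\sqrt n)_+R(k)$.

\begin{Lem}\label{gauss}
Let $(r_n)$ be a diffuse approximation of $R$, where $R(0)$ is positive definite with unit diagonal. Let $(\xi_{n,t})_t$ be centered stationary Gaussian sequences, independent of the errors, with $\E(\xi_{n,t}\xi_{n,t+k}^\top)=r_n(k)$. Then the matrices $\Xi^n$ with rows $\xi_{n,1},\dots,\xi_{n,n}$ form an $R$-array, and
\[
U_n:=\frac1{\sqrt n}\sum_{t=1}^n\xi_{n,t}\epsilon_t=S(\Xi^n)+o_\Prob(1).
\]
\end{Lem}

\begin{proof}
Fix $k\ge0$, two coordinates $j,l$ and a sign, and let $\zeta_t=\xi_{n,t,j}\pm\xi_{n,t+k,l}$. By \eqref{diffuse}, uniformly in $m\le n-k$,
\[
\Var\Big(\sum_{t\le m}\zeta_t^2\Big)=2\sum_{s,t\le m}\Cov(\zeta_s,\zeta_t)^2=o(n^2).
\]
These sums are nondecreasing in $m$, and their means are linear in $m$ with a bounded slope. Chebyshev's inequality on a grid of mesh $\delta n$, with $\delta$ arbitrarily small, shows that their maximal deviation from the mean is $o_\Prob(n)$. By polarization,
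\[
\max_{m\le n}\Big\|\sum_{t\le m-k}\xi_{n,t}\xi_{n,t+k}^\top-mR(k)\Big\|=o_\Prob(n).
\]
In particular $d_j^{\Xi^n}(m)^2=m+o_\Prob(n)$, uniformly in $m$. The fourth moments of the $\xi_{n,t}$ are bounded, so $\max_{t\le n}\|\xi_{n,t}\|=o_\Prob(\sqrt n)$. With $N=\lfloor n/(2q^2)\rfloor$, the matrix $\Xi^n$ is thus an $(R,q)$-block with probability tending to $1$. Finally, $U_n=n^{-1/2}D^{\Xi^n}(n)S(\Xi^n)$, where $S(\Xi^n)$ is tight and $n^{-1/2}D^{\Xi^n}(n)\to I_p$ in probability.
\end{proof}

\subsubsection*{Quadratic forms}

For an even scalar sequence $r$ and $y\in\R^n$, put
\[
Q_n(r,y)=\frac1n\sum_{s,t=1}^nr(t-s)y_sy_t,\qquad Q_n(r)=Q_n(r,\epsilon).
\]
Given the errors, the vector $U_n$ of Lemma \ref{gauss} is Gaussian, and
\begin{equation}\label{cond}
\E\big(e^{\ii u^\top U_n}\,\big|\,\epsilon\big)=\exp\Big(-\tfrac12Q_n\big(u^\top r_n(\cdot)u\big)\Big).
\end{equation}

\begin{Lem}\label{quad}
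For every scalar covariance sequence $\rho$ with $\rho(0)>0$, there is a random variable $V(\rho)\in[0,\infty)$ such that $Q_n(r_n)\to V(\rho)$ in probability for every diffuse approximation $(r_n)$ of $\rho$. If $\hat\epsilon$ is the residual vector of an admissible design, then also $Q_n(r_n,\hat\epsilon)\to V(\rho)$ in probability.
\end{Lem}

\begin{proof}
We may assume that $\rho(0)=1$. Let $(r_n)$ and $(r_n')$ be diffuse approximations of $\rho$, and put $W_n=e^{-Q_n(r_n)}$ and $W_n'=e^{-Q_n(r_n')}$. By Lemma \ref{gauss} and \eqref{cond},
\begin{equation}\label{laplace}
\E\,e^{-u^2Q_n(r_n)/2}\longrightarrow\phi_\rho(u)\qquad(u\in\R),
\end{equation}
and likewise for $(r_n')$. So $\E W_n^2$ and $\E W_n'^2$ both tend to $\phi_\rho(2)$.

Next, $r_n(\cdot)I_2$ is a diffuse approximation of $\rho\oplus\rho$. The same argument gives
\[
\phi_{\rho\oplus\rho}(u,u')=\lim_n\E\,e^{-(u^2+u'^2)Q_n(r_n)/2}=\phi_\rho\big(\sqrt{u^2+u'^2}\big).
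\]
Now apply \eqref{two}, with $u=u'=\sqrt2$, to two independent Gaussian arrays with covariances $r_n$ and $r_n'$. By Lemma \ref{gauss} and \eqref{cond}, we get $\lim_n\limsup_{n'}|\E(W_nW'_{n'})-\phi_\rho(2)|=0$. Expanding the square,
\begin{equation}\label{cauchy}
\lim_{n\to\infty}\limsup_{n'\to\infty}\E\big((W_n-W'_{n'})^2\big)=0 .
\end{equation}
With $r'=r$, this shows that $(W_n)$ is a Cauchy sequence in $\mathbb L^2$. By \eqref{cauchy} again, its limit $W\in[0,1]$ does not depend on the approximation. By \eqref{laplace}, $\E(W^{u^2/2})=\phi_\rho(u)$ for $u\ne0$. Letting $u\to0$ gives $\Prob(W>0)=1$, and we take $V(\rho)=-\log W$.

For the residuals, note that $Q_n(r_n,\cdot)^{1/2}$ is a seminorm. Bounding the norm of a symmetric matrix by its largest absolute row sum, we obtain
\begin{equation}\label{resid}
\big(Q_n(r_n,\hat\epsilon)^{1/2}-Q_n(r_n)^{1/2}\big)^2\le Q_n(r_n,\epsilon-\hat\epsilon)\le\|\epsilon-\hat\epsilon\|^2\cdot\frac1n\sum_{|k|<n}|r_n(k)| .
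\end{equation}
The last factor tends to $0$ by \eqref{diffuse} and the Cauchy--Schwarz inequality. By \eqref{L}, $\|\epsilon-\hat\epsilon\|^2=S_n(X)^\top\hat R_n(0)^{-1}S_n(X)$ is bounded in probability.
\end{proof}

Since $Q_n$ is linear in $r$, the map $V$ is additive and positively homogeneous.

\begin{proof}[Proof of Theorem \ref{main}(i)]
Fix $v\ne0$ in $\R^p$. Let $w=X(X^\top X)^{-1}D(n)v$, extended by zero outside $\{1,\dots,n\}$, and let $c_n(k)=\sum_tw_tw_{t+k}$. This is a covariance sequence, and
\[
c_n(k)=v^\top\hat R_n(0)^{-1}\hat R_n(k)\hat R_n(0)^{-1}v\longrightarrow\rho_v(k):=v^\top R(0)^{-1}R(k)R(0)^{-1}v,
\]
with $\rho_v(0)>0$. Splitting $\kappa$ into its positive and negative parts gives $K=K_+-K_-$, where $K_\pm$ are even, continuous, positive definite functions which vanish at infinity. We omit $K_-$ if it is zero. The sequences $r_n^\pm(k)=K_\pm(k/h_n)c_n(k)$ are covariance sequences converging to $K_\pm(0)\rho_v(k)$, and
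\begin{equation}\label{rep}
v^\top C_nv=\sum_{|k|<n}K(k/h_n)c_n(k)\hat\gamma_k^*=Q_n(r_n^+,\hat\epsilon)-Q_n(r_n^-,\hat\epsilon).
\end{equation}

We check the second condition in \eqref{diffuse}. If $h_n/n\to0$, it follows from $|c_n(k)|\le c_n(0)=O(1)$ and from the bound, valid for every $a>0$,
\[
\frac1n\sum_{|k|<n}K_\pm(k/h_n)^2\le\frac{2ah_n+1}nK_\pm(0)^2+2\sup_{|x|>a}K_\pm(x)^2 .
\]
Otherwise the spectral measure $\nu=v^\top R(0)^{-1}F_XR(0)^{-1}v$ of $\rho_v$ has no atom. The spectral measures $\nu_n$ of $c_n$ converge weakly to $\nu$, and
\[
\frac1n\sum_{|k|<n}c_n(k)^2\le\frac2n\sum_{|k|<2n}\Big(1-\frac{|k|}{2n}\Big)c_n(k)^2=4\iint\Big|\frac1{2n}\sum_{t=1}^{2n}e^{\ii t(\lambda-\lambda')}\Big|^2\nu_n(d\lambda)\nu_n(d\lambda').
\]
The integrand is at most $1$, and it tends to $0$ uniformly outside any neighbourhood of the diagonal of the torus. The upper limit is thus at most $4(\nu\otimes\nu)(\lambda=\lambda')=0$. As $K_\pm$ is bounded, \eqref{diffuse} holds in this case too.

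Lemma \ref{quad} and \eqref{rep} now give $v^\top C_nv\to(K_+(0)-K_-(0))V(\rho_v)=V(\rho_v)$ in probability. By polarization, $C_n$ converges in probability to a symmetric matrix $\Sigma$, determined by
\begin{equation}\label{Sigma}
v^\top\Sigma v=V(\rho_v)\qquad(v\neq0).
\end{equation}
It is nonnegative definite, and it depends only on $R$ and on the errors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $M=R(0)\Sigma R(0)$. By \eqref{Sigma}, $u^\top Mu=V(u^\top R(\cdot)u)$ for $u\ne0$. Let $B$ be a positive definite matrix. Writing $B$ as a sum of matrices $uu^\top$ and using the additivity of $V$, we get $\tr(BM)=s^2V(\rho)$, where $s^2\rho(k)=\tr(BR(k))$ and $\rho(0)=1$.

Let $(Z^n)$ be any $R$-array. Take for $(Z'^n)$ an independent Gaussian array built on a diffuse approximation $(r_n')$ of $\rho$, and let $U'_n$ be the corresponding sum. For fixed $n$, \eqref{cond} and Lemma \ref{quad} give
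\[
\E\,e^{\ii u^\top S(Z^n)+\ii sU'_{n'}}=\E\,e^{\ii u^\top S(Z^n)-s^2Q_{n'}(r'_{n'})/2}\xrightarrow[n'\to\infty]{}\E\,e^{\ii u^\top S(Z^n)-\tr(BM)/2}.
\]
By \eqref{two} and Lemma \ref{gauss}, the right-hand side tends to $\phi_{R\oplus\rho}(u,s)$ as $n\to\infty$. This limit is the same for all $R$-arrays.

We compute it with a Gaussian $R$-array, using Lemma \ref{gauss}, \eqref{cond} and Lemma \ref{quad}, and the fact that $M$ is a function of the errors. We then take for $(Z^n)$ the design $X$ itself. The result is
\[
\E\,e^{\ii u^\top S_n(X)-\tr(BM)/2}\longrightarrow\E\,e^{-u^\top Mu/2-\tr(BM)/2}.
\]
The sequence $(S_n(X),M)$ is tight, and these Fourier--Laplace transforms determine a law on the product of $\R^p$ and the cone of nonnegative definite matrices. Hence $(S_n(X),M)\Rightarrow(M^{1/2}G,M)$. Since $D(n)(\hat\beta-\beta)=\hat R_n(0)^{-1}S_n(X)$ and $R(0)^{-1}MR(0)^{-1}=\Sigma$, this proves (ii).
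\end{proof}

\subsection{Theorem \ref{ergodic}}

\begin{proof}
Lemma \ref{quad}, with $r_n(k)=\rho(k)=\mathbf 1_{k=0}$, shows that $n^{-1}\sum_{t\le n}\epsilon_t^2$ has a finite limit in probability. By the ergodic theorem, $\E\epsilon_1^2<\infty$. Let $\gamma(k)=\E(\epsilon_t\epsilon_{t+k})$, without centering for the moment.

We claim that, if finitely supported covariance sequences $\rho_j$ converge pointwise to $\rho$ with $\rho(0)>0$, then $V(\rho)$ is constant and
\begin{equation}\label{cont}
v_j:=\sum_k\rho_j(k)\gamma(k)\longrightarrow V(\rho).
\end{equation}
For fixed $j$, the ergodic theorem gives $Q_n(\rho_j)\to v_j$. Choose $n_1<n_2<\cdots$ such that, for $n\ge n_j$,
\[
\Prob\big(|Q_n(\rho_j)-v_j|>1/j\big)\le1/j,\qquad\frac1n\sum_k\rho_j(k)^2\le1/j .
\]
Setting $r_n=\rho_j$ for $n_j\le n<n_{j+1}$ defines a diffuse approximation of $\rho$. Hence $Q_{n_j}(\rho_j)\to V(\rho)$ in probability, and \eqref{cont} follows.

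Let $\sigma_m(\lambda)=\sum_k(1-|k|/m)_+\gamma(k)\cos(k\lambda)$, and define $2\pi f(\lambda)$ as the value of $V$ at the sequence $(\cos k\lambda)_k$. By \eqref{cont},
\[
\sigma_{m_j}(\lambda_j)\to2\pi f(\lambda)\qquad\text{whenever }m_j\to\infty\text{ and }\lambda_j\to\lambda .
\]
Given $\lambda_j\to\lambda$, we may choose $m_j\ge j$ such that $|\sigma_{m_j}(\lambda_j)-2\pi f(\lambda_j)|\le1/j$. Thus $f$ is continuous. By compactness, $\sigma_m\to2\pi f$ uniformly. Comparing Fourier coefficients gives $\gamma(k)=\int e^{\ii k\lambda}f(\lambda)\,d\lambda$. Moreover,
\[
(\E\epsilon_1)^2\le\E\Big(\frac1m\sum_{t\le m}\epsilon_t\Big)^2=\frac{\sigma_m(0)}m\longrightarrow0 .
\]
So the errors are centered, with spectral density $f$.

If $\rho$ has spectral measure $\nu$, then \eqref{cont} with $\rho_j(k)=(1-|k|/j)_+\rho(k)$ gives $V(\rho)=\lim_j\int\sigma_j\,d\nu=2\pi\int f\,d\nu$. By \eqref{Sigma}, $\Sigma=C$.

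Now let $(r_n)$ be a diffuse approximation of $\rho$, with spectral measures $\nu_n$. These converge weakly to $\nu$, so
\[
\E Q_n(r_n)=\int\sigma_n\,d\nu_n\longrightarrow2\pi\int f\,d\nu=V(\rho).
\]
The variables $Q_n(r_n)$ are nonnegative and converge in probability to $V(\rho)$. By Scheff\'e's lemma they converge in $\mathbb L^1$. The vector $\epsilon-\hat\epsilon$ is the orthogonal projection of $\epsilon$ on a space of dimension $p$, so $\E\|\epsilon-\hat\epsilon\|^2\le2\pi p\max f$. By \eqref{resid}, $Q_n(r_n,\hat\epsilon)^{1/2}\to V(\rho)^{1/2}$ in $\mathbb L^2$, and therefore
\begin{equation}\label{L1Q}
\E|Q_n(r_n,\hat\epsilon)-V(\rho)|\longrightarrow0 .
\end{equation}
With \eqref{rep} and polarization, this proves \eqref{L1}.

Finally, let $h_n\to\infty$, $h_n/n\to0$ and $\lambda_n\to\lambda$. Applying \eqref{L1Q} to $r_n(k)=K_\pm(k/h_n)\cos(k\lambda_n)$ gives $\E|f_n^*(\lambda_n)-f(\lambda)|\to0$. Compactness and the continuity of $f$ yield \eqref{spec}.
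\end{proof}

\subsection{Corollary \ref{random}}

\begin{proof}
For an even integrable function $g$, let $C_n[g]$ be the estimator with bandwidth $h_n$ and with $\kappa$ replaced by $g$. It is linear in $g$, and it is nonnegative definite when $g\ge0$, by \eqref{rep}. The proof of Theorem \ref{main}(i) shows that $C_n[g]\to(\int g)\Sigma$ in probability.

The estimator with bandwidth $\alpha h_n$ is $C_n[\kappa_\alpha]$, where $\kappa_\alpha(u)=\alpha\kappa(\alpha u)$. Fix $a>1$ and put
\[
g_\delta(u)=\sup\big\{|\kappa_\alpha(u)-\kappa_{\alpha'}(u)|:\ \alpha,\alpha'\in[1/a,a],\ |\alpha-\alpha'|\le\delta\big\}.
\]
Then $g_\delta(u)\le2a\sup_{|v|\ge|u|/a}|\kappa(v)|$, and $g_\delta\to0$ pointwise as $\delta\to0$. Hence $\int g_\delta\to0$. For $\alpha,\alpha'$ as in the supremum, both matrices $C_n[g_\delta]\pm(C_n[\kappa_\alpha]-C_n[\kappa_{\alpha'}])$ are nonnegative definite. If $\Lambda$ is a finite $\delta$-net of $[1/a,a]$, it follows that
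\[
\sup_{1/a\le\alpha\le a}\|C_n[\kappa_\alpha]-\Sigma\|\le\max_{\alpha\in\Lambda}\|C_n[\kappa_\alpha]-\Sigma\|+\|C_n[g_\delta]\|=\|\Sigma\|\int g_\delta+o_\Prob(1).
\]
As $\delta$ is arbitrary, the left-hand side tends to $0$ in probability. It remains to choose $a$ so that $\hat h_n/h_n\in[1/a,a]$ with probability close to $1$.
\end{proof}

\subsection{Proposition \ref{sharp}}

\begin{proof}
Here $C_n=n^{-1}\epsilon^\top PAP\epsilon$, where $P$ is the centering projection and
\[
A_{st}=K\big((t-s)/h_n\big)\big(1-|t-s|/n\big).
\]
For polynomials of bounded degree in Gaussian variables, convergence in probability implies convergence in $\mathbb L^2$ \cite[Chapter 6]{janson}. So $\Var C_n\to0$ and $\E C_n\to2\pi f(0)$.

Suppose that $h_n/n\to c\in(0,\infty]$ along a subsequence, and take i.i.d.\ standard normal errors. Let $a(x,y)=K((x-y)/c)(1-|x-y|)$ on $[0,1]^2$. Let $\tilde a$ be obtained from $a$ by subtracting its two marginal means and adding its overall mean. By Riemann sums, along the subsequence,
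\[
\Var C_n=\frac2{n^2}\sum_{s,t}(PAP)_{st}^2\longrightarrow2\iint\tilde a^2 .
\]
Hence $\tilde a=0$, so that $a(x,y)=b(x)+b(y)$ for some function $b$. This is impossible, since $a(0,0)=a(1,1)=1$ and $a(0,1)=0$. Thus $h_n/n\to0$.

It follows that $\|A\|=O(1+h_n)=o(n)$. As $I-P$ has rank one, the trace norm of $PAP-A$ is at most $3\|A\|$. The covariance matrix of the errors has norm at most $2\pi\max f$. Therefore
\[
\E C_n=\int_{-\pi}^\pi f(\lambda)H_n(\lambda)\,d\lambda+o(1),\qquad H_n(\lambda)=\sum_{|k|<n}K(k/h_n)\Big(1-\frac{|k|}n\Big)^2e^{\ii k\lambda}.
\]
So $\int fH_n\to2\pi f(0)$ for all even, nonnegative, continuous $f$ on the circle. By linearity and the evenness of $H_n$, this holds for all continuous $f$.

Taking $f(\lambda)=\cos k\lambda$ gives $K(k/h_n)\to1$ for every $k$. Since $K$ has compact support, $h_n\to\infty$. By the Banach--Steinhaus theorem, $\sup_n\int_{-\pi}^\pi|H_n|<\infty$. The Riemann sums $h_n^{-1}H_n(u/h_n)$ converge to $\int K(x)e^{\ii ux}dx$ for every $u$. Fatou's lemma on the intervals $[-\pi h_n,\pi h_n]$ shows that this Fourier transform is integrable.
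\end{proof}

\subsection{Proposition \ref{examples}}

\begin{proof}
In all three cases the spectral density is continuous. For (c) this is a classical consequence of $\sum_k\varrho(2^k)<\infty$; see \cite[Chapter V]{ir}. Let $X$ be admissible, let $u\in\R^p$, and put $w_n=XD(n)^{-1}u$. Then $\sup_n\|w_n\|<\infty$, $\max_t|w_{n,t}|\to0$, and, by weak convergence of the spectral measures,
\[
\Var\langle w_n,\epsilon\rangle\longrightarrow s^2:=2\pi\int f\,d(u^\top F_Xu).
\]
By the Cram\'er--Wold device, it suffices to show that $\langle w_n,\epsilon\rangle\Rightarrow\mathcal N(0,s^2)$. This is clear if $s=0$, so we assume $s>0$.

(a) The process is a factor of an i.i.d.\ sequence, hence ergodic. The coefficient of $\eta_j$ in $\langle w_n,\epsilon\rangle$ is $\sum_tw_{n,t}a_{t-j}$. For every $m$, its modulus is at most
\[
\max_t|w_{n,t}|\sum_{|k|\le m}|a_k|+\|w_n\|\Big(\sum_{|k|>m}a_k^2\Big)^{1/2}.
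\]
These coefficients thus tend to $0$ uniformly in $j$, and Lindeberg's theorem applies.

(b) We use the following inequality for square integrable associated or negatively associated variables \cite[Chapter 1]{bs}. If $I$ and $J$ are disjoint finite sets, and $\Phi$ and $\Psi$ are real functions with coordinatewise Lipschitz constants $L_s$ and $L'_t$, then
\[
\big|\Cov\big(\Phi(\epsilon_I),\Psi(\epsilon_J)\big)\big|\le\sum_{s\in I,\,t\in J}L_sL_t'|\gamma(t-s)| .
\]
Since $\gamma(k)\to0$, the process is mixing in the sense of ergodic theory, hence ergodic.

Fix $m$ and cut $\Z$ into consecutive intervals of length $m$. Averaging over the $m$ possible offsets, we find for each $n$ an offset such that the sum of $|w_{n,t}w_{n,t'}\gamma(t'-t)|$ over $t,t'$ in different intervals is at most
\[
\delta_m=\sup_n\|w_n\|^2\sum_k\big(1\wedge|k|/m\big)|\gamma(k)| .
\]
Let $\zeta_I=\sum_{t\in I}w_{n,t}\epsilon_t$ for each interval $I$. Then $|\Var\langle w_n,\epsilon\rangle-\sum_I\Var\zeta_I|\le\delta_m$. Removing the intervals one at a time, and applying the covariance inequality to real and imaginary parts, we also get
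\[
\Big|\E\,e^{\ii y\langle w_n,\epsilon\rangle}-\prod_I\E\,e^{\ii y\zeta_I}\Big|\le4y^2\delta_m\qquad(y\in\R).
\]
The $\zeta_I$ satisfy Lindeberg's condition, because $\zeta_I^2\le(\sum_{t\in I}w_{n,t}^2)(\sum_{t\in I}\epsilon_t^2)$ and the errors are stationary. So the product equals $\exp(-\frac{y^2}2\sum_I\Var\zeta_I)+o(1)$. Let $n\to\infty$ and then $m\to\infty$, and note that $\delta_m\to0$.

(c) A $\varrho$-mixing sequence is ergodic. Peligrad and Utev \cite[Theorem 2.2]{pu} prove the following for centered sequences with uniformly integrable squares and $\sum_k\varrho(2^k)<\infty$: if $\sup_n\sum_tb_{n,t}^2<\infty$, $\max_t|b_{n,t}|\to0$ and $\Var(\sum_{t\le n}b_{n,t}\epsilon_t)=1$, then $\sum_{t\le n}b_{n,t}\epsilon_t\Rightarrow\mathcal N(0,1)$. We apply this with $b_n=w_n/(\Var\langle w_n,\epsilon\rangle)^{1/2}$.
\end{proof}

\end{document}
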